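\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\sX}{\mathsf X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{The optimal constant in the canonical complexity of\\[2pt]
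multi-index Sequential Monte Carlo}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of computing a posterior expectation when the likelihood is available only through approximations with $D$ resolution parameters. Law, Walton, Yang and Jasra proved that a multi-index Sequential Monte Carlo (MISMC) ratio estimator reaches mean square error $\eps^2$ at cost $C\eps^{-2}$, with $C$ unspecified. We determine, up to an absolute factor, the smallest contribution that discretization can make to $C$. It is an explicit number $W$, computed from the costs of the mixed increments of the log-likelihood and from bounds on their sizes. A new MISMC estimator, which multiplies increments instead of adding them, has cost $W\eps^{-2}$ times a factor that describes tempering for the undiscretized problem. No adaptive randomized algorithm improves on $W\eps^{-2}$ in the worst case. Both statements are uniform in $D$, which may be infinite. On an example with log-likelihood errors of amplitude $A$ and solver cost exponent $\rho<2$, the new constant is of order $D^{1+\rho/2}A^\rho$, while the earlier estimator has constant at least $A^{\rho D}$, even with perfect mixing and the best starting index. Our theorem also gives the canonical rate under the earlier hypotheses without their bounds on the likelihood. It covers log Gaussian Cox models for every Gaussian prior with bounded mean and variance.
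\end{abstract}

\section{Introduction}

Multilevel Monte Carlo \cite{giles} estimates an expectation under a discretized model by spreading samples over a hierarchy of resolutions. In favourable cases a mean square error (MSE) of $\eps^2$ costs $\cO(\eps^{-2})$, which is called the canonical rate. Multi-index Monte Carlo \cite{mimc} refines $D$ resolution parameters separately. Under mixed regularity it retains the canonical rate for every $D$.

In Bayesian inference the object of interest is
\begin{equation}\label{eq:post}
\pi(\varphi)=\frac1Z\int_{\sX}\varphi(x)L(x)\,\pi_0(dx),\qquad Z=\int_\sX L(x)\,\pi_0(dx),
\end{equation}
where $\pi_0$ is the prior and the likelihood $L$ must be discretized. Both integrals can be estimated from prior samples \cite{sst}, but this is wasteful when the data are informative. Sequential Monte Carlo (SMC) samplers \cite{ddj} address that difficulty by tempering, and a multilevel version was given in \cite{mlsmc}.

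Law, Walton, Yang and Jasra \cite{lwyj} proved the canonical rate for a multi-index SMC method. Their estimator is a ratio of two multi-index sums, and their theorem assumes that the likelihoods are bounded above and away from zero. Liang, Yang, Cotter and Law \cite{rmismc} randomized the index, which removes the discretization bias, and kept the same sums and bounds. Neither theorem controls the constant in front of $\eps^{-2}$, and the dependence on $D$ is left for future work in \cite[Remark 4.2]{lwyj}. Yet prior sampling has the same rate, so any advantage of SMC must lie in this constant. Recent multilevel bounds still have constants that are exponential in the data misfit \cite{beh}. Solver accuracy has been tied to temperature in \cite{latz}, and in \cite{martinek}, where a speedup proportional to the number of temperatures is proved for stochastic solvers.

The present work identifies the constant. Suppose that the mixed increment of the \emph{log}-likelihood with index $\alpha$ is bounded by $b_\alpha$ and costs $C_\alpha$. Put
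\begin{equation}\label{eq:W}
W=\sup\Big\{\Big(\sum_\alpha u_\alpha\sqrt{C_\alpha}\Big)^2:\ u\text{ finitely supported},\ 0\le u_\alpha\le b_\alpha,\ \sum_\alpha u_\alpha^2\le1\Big\}.
\end{equation}
We construct an estimator with MSE at most $\eps^2$ and expected cost at most
\[
c\,KJ^3(1+T)\,W\eps^{-2}.
\]
Here $c$ is absolute. The number of temperatures $J$ and the mixing parameters $K,T$ refer to the undiscretized problem, and $J$ can be taken logarithmic in $\sup L/Z$. We then prove that every algorithm needs cost of order $W\eps^{-2}$, already on problems with $J=1$, $K=2$ and $T=0$. A change of estimator is necessary: that of \cite{lwyj} can miss this bound by a factor exponential in $D$. The general form of our theorem also admits increments that are controlled only in mean square, and so includes the setting of \cite{lwyj,rmismc}. We claim optimality for the factor $W$ only, and we make no effort to keep $c$ small.

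Several ingredients are known. Poisson product estimators and their use as particle weights appear in \cite{bprf,fpr}. Our mutation kernel is a variant of Poisson minibatching, for which spectral gap comparisons and batch size bounds are given in \cite{zds,zcd}. Signed and importance corrections of an approximate target are used in \cite{lyne,chada}, and randomized telescoping sums in \cite{rg}. The particle analysis uses the martingale decomposition of \cite{dm} and $L^2$ stability arguments of the kind in \cite{schweizer,lee}. What we add is the allocation of the indices that makes these tools cost $W$ per step, the resulting complexity theorem, and the matching lower bound.

Section \ref{sec:mot} introduces the examples and Section \ref{sec:meth} the computational tools. Section \ref{sec:main} contains the estimator and the main results, and Section \ref{sec:proofs} the particle analysis. Section \ref{sec:comp} compares the two estimators. The appendices prove the lower bound and the result on log Gaussian models.

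\section{Motivating Problems}\label{sec:mot}

\subsection{Elliptic partial differential equation}\label{sec:pde}

Let $\pi_0$ be uniform on $[-1,1]^d$. Let $\cG(x)$ be a vector of linear observations of the solution of $-\nabla\cdot(a(x)\nabla u)=\mathsf f$ on $[0,1]^2$ with zero boundary values. With Gaussian noise of variance $1/A$,
\[
L(x)=\exp\big(-\tfrac A2|y-\cG(x)|^2\big).
\]
Finite elements with mesh widths of order $2^{-\alpha_1}$ and $2^{-\alpha_2}$ give an approximation $\cG_\alpha$. The error in $\log L$ grows linearly with $A$, whereas the relative error in $L$ can grow exponentially. We ask how the cost depends on $A$.

\subsection{Log Gaussian Process models}\label{sec:lg}

Let $\Omega$ carry a probability measure $dz$, and let the prior be a jointly measurable Gaussian field $x$ on $\Omega$. Given sites $z_1,\dots,z_n$, put
\begin{equation}\label{eq:lg}
L(x)=\exp\Big(\sum_{j=1}^nx(z_j)\Big)F(\Lambda),\qquad \Lambda=\int_\Omega e^{x(z)}dz .
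\end{equation}
The log Gaussian Cox (LGC) model has $F(\Lambda)=e^{-\Lambda}$, and the log Gaussian process (LGP) density model has $F(\Lambda)=\Lambda^{-n}$. These likelihoods are in general not bounded away from zero. In \cite{lwyj} the variance rate is examined for LGP with a product spectrum, and its verification for LGC is left aside.

\section{Computational Methodology}\label{sec:meth}

Throughout, $c$ denotes a positive absolute constant and $C$ a constant that may depend on the model. Both may change from line to line.

\subsection{Multi-index increments}

Let $1\le D\le\infty$, and let $\cA$ be the set of finitely supported $\alpha\in\mathbb Z_+^D$. Set $\Delta_if_\alpha=f_\alpha-f_{\alpha-e_i}$ if $\alpha_i>0$, and $\Delta_if_\alpha=f_\alpha$ otherwise. With $\Delta=\prod_i\Delta_i$ we have $f_\alpha=\sum_{a\le\alpha}\Delta f_a$. We write $|\alpha|=\sum_i\alpha_i$.

Evaluating the increments with index $\alpha$ at one point costs $C_\alpha\ge1$. Arithmetic operations, and draws from the prior, from a proposal or from a given discrete law, have unit cost. We fix known numbers $b_\alpha\in[0,\infty)$ with $b_0\ge1$, and define $W\ge1$ by \eqref{eq:W}. The next lemma is an instance of the usual duality between a sum and an intersection of $\ell^p$ spaces.

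\begin{lem}\label{lem:W}
For every $\cI\subset\cA$,
\begin{equation}\label{eq:Wup}
W\le 2\sum_{\alpha\in\cI}C_\alpha+2\Big(\sum_{\alpha\notin\cI}b_\alpha\sqrt{C_\alpha}\Big)^2 .
\end{equation}
If $W<\infty$, then $\cI=\{\alpha:b_\alpha^2W>C_\alpha\}$ and $\lambda=\sum_{\alpha\notin\cI}b_\alpha\sqrt{C_\alpha}$ satisfy
\begin{equation}\label{eq:Wlow}
\sum_{\alpha\in\cI}C_\alpha+\lambda^2\le W .
\end{equation}
In particular, $W<\infty$ if and only if $\sum_\alpha b_\alpha\sqrt{C_\alpha}<\infty$.
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality on $\cI$ gives \eqref{eq:Wup}. Next let $u_\alpha=\min\{b_\alpha,\sqrt{C_\alpha/W}\}$. Suppose that a finitely supported restriction $v$ of $u$ had $\|v\|_2>1$. Then $v/\|v\|_2$ would be admissible in \eqref{eq:W}, and
$\sum_\alpha v_\alpha\sqrt{C_\alpha}/\|v\|_2\ge\sqrt W\|v\|_2>\sqrt W$, a contradiction. So every such restriction is admissible, and
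\[
W^{-1/2}\sum_{\alpha\in\cI}C_\alpha+\lambda=\sum_\alpha u_\alpha\sqrt{C_\alpha}\le\sqrt W .
\]
Multiplying by $\sqrt W$ and using $\lambda\le\sqrt W$ gives \eqref{eq:Wlow}. In particular $\cI$ is finite. Together with \eqref{eq:Wup} for the empty set, this gives the last claim.
\end{proof}

From now on $\cI$ and $\lambda$ are as in \eqref{eq:Wlow}, and indices with $b_\alpha=0$ are discarded. For $\alpha\notin\cI$ put $p_\alpha=\lambda b_\alpha/\sqrt{C_\alpha}$, and split these indices into
\[
\cS=\{\alpha\notin\cI:C_\alpha<\lambda^2\},\qquad \cR=\{\alpha\notin\cI:C_\alpha\ge\lambda^2\}.
\]
The definitions give
\begin{equation}\label{eq:zones}
\sum_{\alpha\in\cI}C_\alpha+\sum_{\alpha\notin\cI}p_\alpha C_\alpha\le W,\qquad
\sum_{\alpha\notin\cI}\frac{b_\alpha^2}{p_\alpha}\le1,\qquad
b_\alpha<p_\alpha\ \text{ on }\cS,\qquad
\sum_{\alpha\in\cR}b_\alpha\le1 .
\end{equation}
The first two inequalities explain the meaning of $W$. It is the cost of an unbiased estimate, with variance at most one, of a sum of increments bounded by $b_\alpha$.

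\begin{prop}\label{prop:W}
Let $A\ge2$, and let all rates below be positive.
\begin{itemize}
\item[(a)] Let $D<\infty$, $b_\alpha=A2^{-\langle\alpha,s\rangle}$ and $C_\alpha\asymp2^{\langle\alpha,\gamma\rangle}$. Suppose that $\rho=\max_i\gamma_i/s_i<2$ is attained in $D_*$ directions. Then, with constants independent of $A$,
\[
W\asymp A^\rho(\log A)^{(D_*-1)(1+\rho/2)} .
\]
\item[(b)] Let $D<\infty$, $C_0=1$, and $b_{ke_i}\asymp A2^{-sk}$, $C_{ke_i}\asymp2^{\gamma k}$ for $k\ge1$. Let $b_\alpha=0$ off the coordinate axes, and $\rho=\gamma/s<2$. Then $W\asymp D^{1+\rho/2}A^\rho$, with constants independent of $A$, $D$ and $b_0$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Call direction $i$ critical if $\gamma_i=\rho s_i$. Consider the shell $\ell\le\langle\alpha,s\rangle<\ell+\max_is_i$. For fixed non-critical coordinates it has $\cO((1+\ell)^{D_*-1})$ points, and it has this order of points when those coordinates vanish. Summing a geometric series over the non-critical coordinates shows that the sum of $C_\alpha^{\vartheta}$ over the shell is $\cO(2^{\vartheta\rho\ell}(1+\ell)^{D_*-1})$ for $\vartheta\in\{1/2,1\}$.

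Take $2^\ell=A(\log_2A)^{(D_*-1)/2}$. Then \eqref{eq:Wup}, applied to $\{\langle\alpha,s\rangle<\ell\}$, gives
\[
W\le C2^{\rho\ell}\ell^{D_*-1}+C\big(A2^{(\rho/2-1)\ell}\ell^{D_*-1}\big)^2\le C2^{\rho\ell}\ell^{D_*-1}.
\]
For the reverse bound, let $u_\alpha$ be a small multiple of $\ell^{-(D_*-1)/2}$ on the points of the shell whose non-critical coordinates vanish.

(b) Choose $k\ge1$ with $2^{sk}\asymp A\sqrt D$. Apply \eqref{eq:Wup} to the axis points with $|\alpha|\le k$. Both terms are $\cO(D2^{\gamma k})$. For the reverse bound, let $u_{ke_i}$ be a small multiple of $D^{-1/2}$ for each $i$.
\end{proof}

\subsection{Poisson products}

\begin{lem}\label{lem:poi}
Let $n_\alpha\sim{\rm Poisson}(p_\alpha)$ be independent, with $\sum p_\alpha<\infty$. Let $a_\alpha$ be real numbers with $\sum a_\alpha^2/p_\alpha\le1$, and put $U=\prod(1+a_\alpha/p_\alpha)^{n_\alpha}$. Then
\[
\E U=\exp\Big(\sum a_\alpha\Big),\qquad \E U^2\le e\,(\E U)^2 .
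\]
If $|a_\alpha|<p_\alpha$ for all $\alpha$, then $U>0$. In that case, under the law with density $U/\E U$, the counts are independent ${\rm Poisson}(p_\alpha+a_\alpha)$.
\end{lem}

\begin{proof}
If $\sum p_\alpha|v_\alpha|<\infty$, then $\E\prod v_\alpha^{n_\alpha}=\exp\sum p_\alpha(v_\alpha-1)$. Apply this to $1+a_\alpha/p_\alpha$, to its square, and to its product with arbitrary numbers in $[0,1]$.
\end{proof}

The counts are simulated by drawing their total and then that many labels. Only indices with a nonzero count need to be evaluated.

\subsection{The additive ratio estimator}\label{sec:add}

We recall the method of \cite{lwyj}. Let $L_\alpha$ and $\zeta_\alpha$ approximate $L$ and $\zeta\in\{1,\varphi\}$. Let $\mathbf L_\alpha$ be the largest of the likelihoods that occur in $\Delta L_\alpha$. For each $\alpha$ in a finite set, an independent SMC sampler targets the law proportional to $\mathbf L_\alpha\pi_0$. It returns particles $x_\alpha^1,\dots,x_\alpha^{N_\alpha}$ and an estimate $\widehat Z_\alpha$ of $\pi_0(\mathbf L_\alpha)$. Given a lower bound $Z_{\min}$ on $Z$, the output is
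\begin{equation}\label{eq:add}
\frac{\sum_\alpha\widehat F_\alpha(\varphi)}{\max\{\sum_\alpha\widehat F_\alpha(1),Z_{\min}\}},\qquad
\widehat F_\alpha(\zeta)=\frac{\widehat Z_\alpha}{N_\alpha}\sum_{i=1}^{N_\alpha}\frac{\Delta(L_\alpha\zeta_\alpha)(x^i_\alpha)}{\mathbf L_\alpha(x^i_\alpha)} .
\end{equation}
Theorem 4.2 of \cite{lwyj} gives the canonical rate for finite $D$. It assumes two-sided bounds on $\mathbf L_\alpha$ and on the tempering weights, a bias rate, and
\begin{equation}\label{eq:old}
\pi_0\big((\Delta(L_\alpha\zeta_\alpha))^2\big)\le C2^{-\langle\alpha,\beta\rangle},\qquad
C_\alpha\le C2^{\langle\alpha,\gamma\rangle},\qquad \beta_i>\gamma_i>0 .
\end{equation}

\section{Multi-index sequential Monte Carlo}\label{sec:main}

\subsection{Formulation}

We write $L\zeta$ as $e^\Phi g^\zeta$. The factor $e^\Phi$ is tempered and is expanded as a product of increments. The factor $g^\zeta$ is expanded as a sum. It may depend on an auxiliary random variable $\omega$, independent of $x$.

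\begin{ass}\label{ass:inc}
We have $W<\infty$ and $|\pi(\varphi)|\le1$. There are measurable functions $\Phi_\alpha(x)$ and $g^\zeta_\alpha(x,\omega)$, $\zeta\in\{1,\varphi\}$, and a number $Z_g>0$ with the following properties.
\begin{itemize}
\item[(M)] $\sup_x|\Delta\Phi_\alpha(x)|\le b_\alpha$. We put $\Phi=\sum_\alpha\Delta\Phi_\alpha$ and $\nu=e^\Phi\pi_0/\pi_0(e^\Phi)$.
\item[(A)] When $x\sim\nu$, we have $\E(\Delta g_\alpha^\zeta)^2\le Z_g^2b_\alpha^2$, and $g^\zeta=\sum_\alpha\Delta g_\alpha^\zeta$ has mean $Z_g\pi(\zeta)$.
\end{itemize}
\end{ass}

Define $\kappa=\max_\zeta\E(g^\zeta)^2/Z_g^2\in[1,\infty)$, again with $x\sim\nu$. The \emph{principal case} is $\Phi=\log L$, $|\varphi|\le1$ and $g_\alpha^\zeta=\zeta$. Then $\nu=\pi$, $Z_g=\kappa=1$, and (A) holds automatically. A discretized quantity of interest is included by taking $g_\alpha^\varphi=\varphi_\alpha$.

Choose $0=\tau_0<\dots<\tau_J=1$, and let $\nu_j=e^{\tau_j\Phi}\pi_0/\pi_0(e^{\tau_j\Phi})$. Let $\cQ_j$ be proposal kernels with
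\[
\pi_0(dx')\cQ_j(x',dx)=r_j(x,x')\,\pi_0(dx)\cQ_j(x,dx'),\qquad r_j(x',x)=1/r_j(x,x')\in(0,\infty),
\]
where $r_j$ can be evaluated at unit cost. For prior-reversible proposals, $r_j=1$. The Metropolis--Hastings chain that uses the exact $\Phi$ has Dirichlet form
\[
\cE_j(f)=\frac{1}{2\pi_0(e^{\tau_j\Phi})}\iint(f(x)-f(x'))^2\min\{e^{\tau_j\Phi(x)},r_je^{\tau_j\Phi(x')}\}\,\pi_0(dx)\cQ_j(x,dx').
\]

\begin{ass}\label{ass:temp}
We have $d\nu_j/d\nu_{j-1}\le2$ for $1\le j\le J$. For some $K\ge1$ and $T\ge0$, one of the following holds:
\begin{itemize}
\item[(i)] $\nu_j(f^2)\le T\cE_j(f)+K\nu_j(|f|)^2$ for all $1\le j\le J$ and $f\in L^2(\nu_j)$;
\item[(ii)] $e^{\sup\Phi}\le K\pi_0(e^\Phi)$.
\end{itemize}
\end{ass}

\begin{rem}[Tempering]\label{rem:temp}
Assumption \ref{ass:temp} can always be met. Since $\Phi$ is bounded, (ii) holds with $T=0$ and $K=K_0:=e^{\sup\Phi}/\pi_0(e^\Phi)$. The function $\eta(\tau)=\tau\sup\Phi-\log\pi_0(e^{\tau\Phi})$ is continuous and nondecreasing, and $\log\sup d\nu_j/d\nu_{j-1}=\eta(\tau_j)-\eta(\tau_{j-1})$. Hence a schedule with $J\le1+\log_2K_0$ exists.

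Alternative (i) expresses the benefit of mutation. A spectral gap $1/T$ gives (i) with $K=1$. More generally, suppose that $\sX$ is partitioned into modes $B$ of $\nu_j$-mass at least $1/K$, and that $\sum_B\nu_j(B){\rm Var}_{\nu_j(\cdot|B)}(f)\le T\cE_j(f)$. Then (i) holds, because $\sum_B\nu_j(f\one_B)^2/\nu_j(B)\le K\nu_j(|f|)^2$.
\end{rem}

\subsection{Main result}

The indices in $\cI$ are always evaluated. Those in $\cS$ are subsampled inside the particle system, and those in $\cR$ enter only a final correction. Let $\Psi=\sum_{\alpha\in\cI\cup\cS}\Delta\Phi_\alpha$. By \eqref{eq:zones},
\begin{equation}\label{eq:close}
|\Phi-\Psi|\le1 .
\end{equation}
Every use of the following formulas draws fresh independent counts $n_\alpha\sim{\rm Poisson}(p_\alpha)$. For $0<\tau\le1$ define
\begin{align*}
H_\tau(x)&=\exp\Big(\tau\sum_{\alpha\in\cI}\Delta\Phi_\alpha(x)\Big)\prod_{\alpha\in\cS}\Big(1+\frac{\tau\Delta\Phi_\alpha(x)}{p_\alpha}\Big)^{n_\alpha},\\
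U(x)&=\prod_{\alpha\in\cR}\Big(1+\frac{\Delta\Phi_\alpha(x)}{p_\alpha}\Big)^{n_\alpha},\\
Y^\zeta(x)&=\sum_{\alpha\in\cI}\Delta g_\alpha^\zeta(x,\omega)+\sum_{\alpha\notin\cI}\frac{n_\alpha}{p_\alpha}\Delta g_\alpha^\zeta(x,\omega).
\end{align*}
By Lemma \ref{lem:poi} and \eqref{eq:zones}, $H_\tau>0$ and
\begin{equation}\label{eq:mom}
\E H_\tau=e^{\tau\Psi},\qquad \E H_\tau^2\le e^{1+2\tau\Psi},\qquad
\E U=e^{\Phi-\Psi},\qquad \E U^2\le e^{1+2(\Phi-\Psi)} .
\end{equation}
Define $\widetilde H_\tau(x)$ in the same way as $H_\tau(x)$, but with ${\rm Poisson}(p_\alpha+\tau\Delta\Phi_\alpha(x))$ counts. These are obtained by thinning ${\rm Poisson}(2p_\alpha)$ counts, so an increment is evaluated only if its count before thinning is nonzero.

The kernel $\cM_j$ stays at $x$ with probability $1/2$. Otherwise it proposes $x'\sim\cQ_j(x,\cdot)$, draws $\widetilde H_{\tau_j}(x)$ and $H_{\tau_j}(x')$ independently, and accepts with probability
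\[
\min\big\{1,\ r_j(x,x')H_{\tau_j}(x')/\widetilde H_{\tau_j}(x)\big\}.
\]

\begin{algorithm}[h]
\caption{Multiplicative MISMC}\label{alg}
Let $t=\lceil128e^{10}T\rceil$. Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$. For $j=1,\dots,J$:
\begin{itemize}
\item[(i)] Weight. Draw $w_j^i=H_{\tau_j-\tau_{j-1}}(x_{j-1}^i)$ for $i=1,\dots,N$.
\item[(ii)] Resample. Select $N$ ancestors independently, with probabilities proportional to $w_j^i$.
\item[(iii)] Mutate. Apply $t$ steps of $\cM_j$ to each ancestor, obtaining $x_j^1,\dots,x_j^N$.
\end{itemize}
With a fresh $\omega$ for each particle, form $\Sigma(\zeta)=N^{-1}\sum_iU(x_J^i)Y^\zeta(x_J^i)$ for $\zeta\in\{1,\varphi\}$. Return the projection $\widehat\varphi$ of $\Sigma(\varphi)/\Sigma(1)$ onto $[-1,1]$, or $\widehat\varphi=0$ if $\Sigma(1)\le0$.
\end{algorithm}

\subsubsection{Theoretical results}

\begin{theorem}\label{thm:mse}
Under Assumptions \ref{ass:inc} and \ref{ass:temp}, for every $N\ge1$,
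\[
\E(\widehat\varphi-\pi(\varphi))^2\le\frac{c\,\kappa KJ^2}{N}.
\]
\end{theorem}

\begin{proof}
Lemmas \ref{lem:part} and \ref{lem:final} in Section \ref{sec:proofs} provide an event $E$, and a rescaling $\Gamma(\zeta)$ of $\Sigma(\zeta)$ by a positive factor common to both $\zeta$, such that
\[
\bP(E^c)\le cKJ^2/N,\qquad \E[(\Gamma(\zeta)-\pi(\zeta))^2\one_E]\le c\kappa KJ/N .
\]
If $\Gamma(1)\ge1/2$, then $|\widehat\varphi-\pi(\varphi)|\le2|\Gamma(\varphi)-\pi(\varphi)|+2|\Gamma(1)-1|$. If $\Gamma(1)<1/2$, the error is at most $2\le4|\Gamma(1)-1|$. On $E^c$ the error is at most $2$. Squaring and taking expectations completes the proof.
\end{proof}

The next two theorems are the main results.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:inc} and \ref{ass:temp}, for every $\eps\in(0,1]$ one can choose $N$ so that
\[
\E(\widehat\varphi-\pi(\varphi))^2\le\eps^2,\qquad
\E\,{\rm COST}(\widehat\varphi)\le c\,\kappa KJ^3(1+T)\,W\eps^{-2}.
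\]
The constant $c$ is absolute. In particular, it does not depend on $D\le\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:zones} and $C_\alpha\ge1$, each draw of $H_\tau$, $\widetilde H_\tau$, $U$ or $Y^\zeta$ has expected cost at most $cW$, uniformly in $x$. The expected total is therefore at most $cNJ(1+T)W$. Take $N=\lceil c\kappa KJ^2\eps^{-2}\rceil$ in Theorem \ref{thm:mse}.
\end{proof}

For the converse, let $\pi_0$ be uniform on $[0,1]$ and let $\varphi=\one_{[0,1/2)}$. Let $\mathcal P(b)$ be the class of hierarchies $(\Phi_\alpha)$ that satisfy (M), have finitely many nonzero increments, and have $|\Phi|\le1/3$. The likelihood is $L=e^\Phi$. Since $e^{2/3}<2$, we can take $J=\kappa=1$, $K=2$ and $T=0$ throughout this class.

An algorithm may request $\Delta\Phi_\alpha(x)$ at price $C_\alpha$. It may choose $(\alpha,x)$ and its stopping time adaptively and at random, and all other computation is free. Let ${\rm Comp}(\eps)$ be the infimum of the worst-case expected cost over algorithms with MSE at most $\eps^2$ on all of $\mathcal P(b)$.

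\begin{theorem}\label{thm:low}
There is an absolute constant $c$ such that, for all families $(b_\alpha)$ and $(C_\alpha)$ as in Section \ref{sec:meth},
\[
c^{-1}W\le\liminf_{\eps\to0}\eps^2{\rm Comp}(\eps)\le\limsup_{\eps\to0}\eps^2{\rm Comp}(\eps)\le cW .
\]
This includes the case $W=\infty$. Thus the canonical rate is attainable on $\mathcal P(b)$ if and only if $\sum_\alpha b_\alpha\sqrt{C_\alpha}<\infty$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. The lower bound is proved in Appendix \ref{app:low}.
\end{proof}

\begin{rem}[Requests for values]
Suppose that $D<\infty$, that $\Phi_\alpha(x)$ can be requested at price $2^{\langle\alpha,\gamma\rangle}$, and that $C_\alpha$ is the total price of the terms of $\Delta\Phi_\alpha$. Such a request can be answered from the increments with index $a\le\alpha$, at price at most $2^D\prod_i(1-2^{-\gamma_i})^{-1}2^{\langle\alpha,\gamma\rangle}$. The lower bound therefore also holds in this model, up to a factor depending on $D$ and $\gamma$.
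\end{rem}

\begin{rem}[Role of $D$]
Let $D=\infty$, $b_\alpha=\prod_{i:\alpha_i>0}v_i2^{-s\alpha_i}$ and $C_\alpha=\prod_{i:\alpha_i>0}2^{1+\gamma\alpha_i}$, with $0<\gamma<2s$. The cost includes the number of terms in each mixed difference. Then $\sum_\alpha b_\alpha\sqrt{C_\alpha}=\prod_i(1+Cv_i)$. So the canonical rate holds with infinitely many directions exactly when $\sum_iv_i<\infty$.
\end{rem}

No problem covered by \cite{lwyj} is lost.

\begin{cor}\label{cor:old}
Let $D<\infty$ and $0<Z<\infty$. For $\zeta\in\{1,\varphi\}$, assume \eqref{eq:old} and the telescoping identity $\sum_\alpha\pi_0(\Delta(L_\alpha\zeta_\alpha))=\pi_0(L\zeta)$. Then MSE $\cO(\eps^2)$ is attained with a cost that is surely $\cO(\eps^{-2})$. No pointwise bounds on $L_\alpha$ and no separate bias rate are needed.
\end{cor}

\begin{proof}
Rescale $\varphi$ so that $|\pi(\varphi)|\le1/2$. Let every $\Phi_\alpha$ equal $\log L_0$ truncated to a bounded interval, and put $g_\alpha^\zeta=e^{-\Phi}L_\alpha\zeta_\alpha$. Then Assumption \ref{ass:inc} holds with $b_\alpha=C2^{-\langle\alpha,\beta\rangle/2}$, and Remark \ref{rem:temp} gives Assumption \ref{ass:temp}. Theorem \ref{thm:main} now bounds the expected cost.

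For a sure bound, choose $\vartheta>1/2$ with $\vartheta\gamma_i<\beta_i/2$ for all $i$, and discard the increments with $C_\alpha>\eps^{-1/\vartheta}$. Since $\sum b_\alpha C_\alpha^\vartheta<\infty$, this changes $\E g^\zeta$ by $\cO(\eps)$. Apply Theorem \ref{thm:main} to the truncated problem, with target $\E g^\varphi/\E g^1$. The cost is bounded by a deterministic term plus a weighted sum of independent Poisson counts. The mean is $\cO(\eps^{-2})$ and the weights are $\cO(\eps^{-1/\vartheta})$. By Bernstein's inequality, this bound exceeds its mean by $\eps^{-2}$ with probability at most $\exp(-\eps^{-2+1/\vartheta}/C)=o(\eps^2)$. Stop and return $0$ if the cost reaches that budget.
\end{proof}

\subsection{Verification of assumptions}

\noindent\textbf{PDE.} Consider Section \ref{sec:pde} with $A\ge2$ and $|\varphi|\le1$. Assume that $\cG$ is Lipschitz, that $C_\alpha\asymp2^{|\alpha|}$, and that the mixed finite element estimate $\sup_x|\Delta\cG_\alpha(x)|\le C2^{-2|\alpha|}$ holds. The last is the input used in \cite[Section 4.3]{lwyj}. Put $\Phi_\alpha=-\frac A2|y-\cG_\alpha|^2$. Expanding both factors in increments gives the product rule
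\[
\Delta(f_\alpha f'_\alpha)=\sum_{a\vee a'=\alpha}\Delta f_a\,\Delta f'_{a'} .
\]
In each coordinate, $\sum_{\max(a,a')=k}2^{-2a-2a'}\le\frac83\,2^{-2k}$. So (M) holds with $b_\alpha=CA2^{-2|\alpha|}$, and Proposition \ref{prop:W}(a) gives
\[
W\asymp A^{1/2}(\log A)^{5/4}.
\]
The function $\Phi$ is $CA$-Lipschitz, so $K_0\le CA^d$ and we can take $J\le C\log A$. The expected cost is then at most $CK(1+T)A^{1/2}(\log A)^{17/4}\eps^{-2}$, with $C$ independent of $A$. Even without any mixing this is polynomial in $A$, by alternative (ii).

\medskip
\noindent\textbf{LGP and LGC.} For these models the auxiliary variable $\omega$ lets us dispense with regularity of the prior. The following result concerns the rate only. It is proved in Appendix \ref{app:lg}.

\begin{prop}\label{prop:lg}
In Section \ref{sec:lg}, let the field have bounded mean and variance. Suppose that its mean and covariance can be evaluated, and $dz$ sampled, at unit cost. Let
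\[
\varphi=\varphi_1(x(z_1'),\dots,x(z_r'))\,\varphi_2(\Lambda),
\]
where $\varphi_1$ is bounded and measurable and $\varphi_2\in C^4(0,\infty)$. Assume that, for some $q\ge0$, $|\varphi_2^{(k)}(a)|\le C(a^q+a^{-q})$ for $0\le k\le4$. Then, for both LGC and LGP, $\pi(\varphi)$ can be estimated with MSE $\eps^2$ at expected cost $\cO(\eps^{-2})$.
\end{prop}

This includes the quantity $\varphi=\Lambda$ studied in \cite{lwyj,rmismc}, and isotropic exponential covariances in any dimension.

\section{Proofs relating to Theorem \ref{thm:mse}}\label{sec:proofs}

Assumptions \ref{ass:inc} and \ref{ass:temp} hold throughout this section. Define
\[
\bar Z_j=\pi_0(e^{\tau_j\Psi}),\qquad \mu_j=e^{\tau_j\Psi}\pi_0/\bar Z_j,\qquad G_j=d\mu_j/d\mu_{j-1}.
\]
By \eqref{eq:close},
\begin{equation}\label{eq:comp}
e^{-2}\le d\mu_j/d\nu_j\le e^2,\qquad G_j\le\bar G:=2e^4 .
\end{equation}

\begin{lem}\label{lem:kern}
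The kernel $\cM_j$ is $\mu_j$-reversible and has spectrum in $[0,1]$. Its Dirichlet form satisfies $\cD_j(f)\ge\cE_j(f)/(64e^4)$.
\end{lem}

\begin{proof}
Write $\tau=\tau_j$ and $r=r_j(x,x')$, and let $a(x,x')$ be the averaged acceptance probability. By Lemma \ref{lem:poi}, $\widetilde H_\tau(x)$ has the size-biased law of $H_\tau(x)$. Hence, with independent draws,
\[
e^{\tau\Psi(x)}a(x,x')=\E\min\{H_\tau(x),rH_\tau(x')\}.
\]
By the definition of $r_j$, the product of this function with $\pi_0(dx)\cQ_j(x,dx')$ is a symmetric measure. This proves reversibility. The holding probability $1/2$ makes the spectrum nonnegative.

By \eqref{eq:mom} and the Paley--Zygmund inequality, $\bP(H_\tau\ge e^{\tau\Psi}/2)\ge1/(4e)$. Therefore
\[
e^{\tau\Psi(x)}a(x,x')\ge\frac1{32e^2}\min\{e^{\tau\Psi(x)},re^{\tau\Psi(x')}\}.
\]
Now use \eqref{eq:comp} and account for the holding probability.
\end{proof}

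Let $P_j=\cM_j^t$, $Q_jf=G_jP_jf$ and $Q_{i,n}=Q_{i+1}\cdots Q_n$, with $Q_{n,n}$ the identity. Then $\mu_i(Q_{i,n}f)=\mu_n(f)$.

\begin{lem}\label{lem:stab}
For $0\le i\le n\le J$ and $f\in L^2(\mu_n)$, we have $\mu_i((Q_{i,n}f)^2)\le cK\mu_n(f^2)$.
\end{lem}

\begin{proof}
In both cases $\mu_{j-1}((Q_jf)^2)\le(\sup G_j)\,\mu_j((P_jf)^2)$.

Under (ii), we use that $P_j$ is a contraction of $L^2(\mu_j)$, that $\sup G_j\ge1$, and that
$\prod_{j=1}^J\sup G_j=e^{\sup\Psi}/\bar Z_J\le e^2K$.

Under (i), Lemma \ref{lem:kern} and \eqref{eq:comp} give
\[
\mu_j(f^2)\le64e^6T\,\cD_j(f)+e^6K\mu_j(|f|)^2 .
\]
We apply this to $P_jf$. Since $(1-v)v^{2t}\le1/(2t+1)$ on $[0,1]$, the spectral theorem gives $\cD_j(P_jf)\le\mu_j(f^2)/(2t+1)$. Also $\mu_j(|P_jf|)\le\mu_j(|f|)$. With our choice of $t$,
\[
\mu_{j-1}((Q_jf)^2)\le\tfrac12\mu_j(f^2)+2e^{10}K\mu_j(|f|)^2,\qquad \mu_{j-1}(|Q_jf|)\le\mu_j(|f|).
\]
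Iteration gives the claim with constant $1+4e^{10}K$.
\end{proof}

Put $\widehat G_j^i=w_j^i\bar Z_{j-1}/\bar Z_j$, and define
\[
m_0=1,\qquad m_j=\frac{m_{j-1}}N\sum_{i=1}^N\widehat G_j^i,\qquad \mu_j^N(f)=\frac{m_j}N\sum_{i=1}^Nf(x_j^i).
\]
Let $\cF_j$ be the history up to the end of stage $j$. Given $\cF_{j-1}$, the $\widehat G_j^i$ are independent, with means $G_j(x_{j-1}^i)$ and second moments at most $eG_j(x_{j-1}^i)^2$. It follows that
\begin{equation}\label{eq:unb}
\E[\mu_j^N(f)\mid\cF_{j-1}]=\mu_{j-1}^N(Q_jf),\qquad \E\mu_j^N(f)=\mu_j(f).
\end{equation}
Since $m_j>0$, the particles almost surely avoid any given $\pi_0$-null set.

The weights are unbounded, so we localize. Let $\sigma=\min\{j:m_j>2\}$, with $\min\emptyset=\infty$, and let $E=\{\sigma>J\}$.

\begin{lem}\label{lem:part}
For $n\le J$ and $f\in L^2(\mu_n)$,
\[
\E\big[(\mu_n^N(f)-\mu_n(f))^2\one_{\{\sigma\ge n\}}\big]\le\frac{cKJ}N\mu_n(f^2).
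\]
Moreover, $\bP(E^c)\le cKJ^2/N$.
\end{lem}

\begin{proof}
Given $\cF_{j-1}$ and the weights, the new particles are independent and identically distributed. Write $x^i=x^i_{j-1}$. The law of total variance gives
\[
{\rm Var}(\mu_j^N(f)\mid\cF_{j-1})\le
\frac{m_{j-1}^2}{N^2}\sum_i{\rm Var}(\widehat G_j^i\mid\cF_{j-1})\,(P_jf)(x^i)^2
+\frac{m_{j-1}^2}{N^3}\sum_{i,k}\E[\widehat G_j^i\widehat G_j^k\mid\cF_{j-1}]\,P_j(f^2)(x^i).
\]
For all $i$ and $k$ we have $\E[\widehat G_j^i\widehat G_j^k\mid\cF_{j-1}]\le e\bar G\,G_j(x^i)$. Together with $(P_jf)^2\le P_j(f^2)$, this yields
\begin{equation}\label{eq:var}
{\rm Var}(\mu_j^N(f)\mid\cF_{j-1})\le\frac{2e\bar G}N\,m_{j-1}\,\mu_{j-1}^N(Q_j(f^2)).
\end{equation}

By \eqref{eq:unb}, $\mu_n^N(f)-\mu_n(f)=\sum_{j=0}^nd_j$ is a sum of martingale differences, where
\[
d_0=\mu_0^N(Q_{0,n}f)-\mu_n(f),\qquad d_j=\mu_j^N(Q_{j,n}f)-\mu_{j-1}^N(Q_{j-1,n}f).
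\]
On $\{\sigma\ge n\}$ the sum equals $\sum_jd_j\one_{\{\sigma\ge j\}}$. For $j\ge1$ the event $\{\sigma\ge j\}$ belongs to $\cF_{j-1}$, and on it $m_{j-1}\le2$. The stopped differences are therefore orthogonal. By \eqref{eq:var}, \eqref{eq:unb} and Lemma \ref{lem:stab},
\[
\E[d_j^2\one_{\{\sigma\ge j\}}]\le\frac{4e\bar G}N\mu_j((Q_{j,n}f)^2)\le\frac{cK}N\mu_n(f^2).
\]
The same bound holds for $d_0$, because the initial particles are independent. Summing over $j$ proves the first claim.

On $\{\sigma=n\}$ we have $\mu_n^N(1)-1>1$. The first claim with $f=1$ thus gives $\bP(\sigma=n)\le cKJ/N$. Summing over $n$ proves the second.
\end{proof}

\begin{lem}\label{lem:final}
Let $\Gamma(\zeta)=m_J\bar Z_J\Sigma(\zeta)/(\pi_0(e^\Phi)Z_g)$. Then
\[
\E[(\Gamma(\zeta)-\pi(\zeta))^2\one_E]\le c\kappa KJ/N .
\]
\end{lem}

\begin{proof}
Given $(x,\omega)$, the variable $Y^\zeta$ has mean $g^\zeta$ and variance $\sum_{\alpha\notin\cI}(\Delta g_\alpha^\zeta)^2/p_\alpha$. So for $x\sim\nu$, condition (A) and \eqref{eq:zones} give
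\[
\E Y^\zeta=Z_g\pi(\zeta),\qquad \E(Y^\zeta)^2\le Z_g^2(\kappa+1).
\]
For fixed $x$, let $f_1(x)$ and $f_2(x)$ be the first and second moments of $\bar Z_JU(x)Y^\zeta(x)/(\pi_0(e^\Phi)Z_g)$. The variables $U(x)$ and $Y^\zeta(x)$ are independent, so \eqref{eq:mom} and \eqref{eq:comp} give
\[
f_1(x)=\frac{d\nu}{d\mu_J}(x)\frac{\E Y^\zeta(x)}{Z_g},\qquad
f_2(x)\le e^3\frac{d\nu}{d\mu_J}(x)\frac{\E[Y^\zeta(x)^2]}{Z_g^2}.
\]
Thus $\mu_J(f_1)=\pi(\zeta)$ and $\mu_J(f_1^2)\le\mu_J(f_2)\le c\kappa$.

Given $\cF_J$, the variable $\Gamma(\zeta)$ has mean $\mu_J^N(f_1)$ and variance at most $m_J\mu_J^N(f_2)/N$. On $E\in\cF_J$ we have $m_J\le2$. By \eqref{eq:unb}, the conditional variance contributes at most $2\mu_J(f_2)/N$. Lemma \ref{lem:part} bounds the error of the conditional mean.
\end{proof}

\section{Comparison with the additive estimator}\label{sec:comp}

We show that the gain does not come merely from a sharper analysis of \eqref{eq:add}. Let $\pi_0$ be uniform on $\{-1,1\}^{D+1}$, with coordinates $x_0,\dots,x_D$. For $A\ge2$ put
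\[
\varphi(x)=x_0,\qquad L_\alpha=e^{\Phi_\alpha},\qquad \Phi_\alpha(x)=A\sum_{i=1}^D2^{-s\alpha_i}x_i .
\]
Let $\Phi_\alpha$ cost $2^{\gamma|\alpha|}$, with $0<\rho=\gamma/s<2$. The exact likelihood is $L=1$, so all of the difficulty is due to discretization. Since $\Delta L_\alpha$ is a product over the directions, the hypotheses of \cite{lwyj} hold with $\beta_i=2s$.

The increments $\Delta\Phi_\alpha$ vanish off the axes. Hence Proposition \ref{prop:W}(b) and Theorem \ref{thm:main} apply with $J=K=\kappa=1$ and $T=0$. Algorithm \ref{alg} has
\[
{\rm MSE}\times\E\,{\rm COST}\le C(s,\gamma)\,D^{1+\rho/2}A^\rho .
\]

The additive estimator may be started from a finer index $a$, as is done in the experiments of \cite{lwyj}. This means applying \eqref{eq:add} to the hierarchy $\alpha\mapsto L_{a+\alpha}$.

\begin{prop}\label{prop:sep}
Fix any starting index $a$ and any tempering schedule. Let every mutation be an independent exact draw from its target. Consider index sets and sample sizes for which $N_0\to\infty$ and the denominator of \eqref{eq:add} tends to $Z=1$ in probability, as it does for the tuning in \cite{lwyj}. Then
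\[
\liminf\ {\rm MSE}\times{\rm COST}\ \ge\ \prod_{i=1}^D2^{\gamma a_i}\cosh^2(A2^{-sa_i})\ \ge\ A^{\rho D}.
\]
For $a=0$ the middle expression equals $(\cosh A)^{2D}$.
\end{prop}

\begin{proof}
No likelihood depends on $x_0$. The $x_0$-coordinates of all terminal particles are therefore independent uniform signs. They are also independent of the other coordinates and of all $\widehat Z_\alpha$. The estimator is a linear combination of these signs, and $\pi(\varphi)=0$.

Let $\widehat Z$ be the denominator. Each of the $N_0$ signs at the starting index has coefficient $\widehat Z_0/(N_0\widehat Z)$. Hence
\[
{\rm MSE}\ge N_0^{-1}\E[\widehat Z_0^2/\widehat Z^2],\qquad {\rm COST}\ge N_02^{\gamma|a|}.
\]
By the law of large numbers, $\widehat Z_0\to\pi_0(L_a)=\prod_i\cosh(A2^{-sa_i})$ in probability. Fatou's lemma gives the first inequality. The second follows from $\cosh^2v\ge1+v^2\ge v^\rho$ for $v\ge0$, and from $\gamma=\rho s$.
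\end{proof}

\appendix

\section{Proofs relating to Theorem \ref{thm:low}}\label{app:low}

We follow the classical strategy of hiding slightly biased signs in many cells, and we conclude with the Cram\'er--Rao inequality. The difficulty is that $u$ in \eqref{eq:W} is controlled only in $\ell^2$, while $\Phi$ must be uniformly bounded. The signs must therefore be dependent, and this dependence must not let cheap requests reveal much about expensive ones.

Fix an admissible $u$ in \eqref{eq:W}, with finite nonempty support $\cA_0$. Put $w=\sum_\alpha u_\alpha\sqrt{C_\alpha}$. Under $\bP$, let $\xi$ be uniform on $\{-1,1\}^{\cA_0}$. With $\phi(y)=\min\{1,(3-|y|)_+\}$, define
\[
S=\sum_\alpha u_\alpha\xi_\alpha,\quad B=\{|S|\le4\},\quad \chi=\phi(S),\quad \chi_\alpha=\phi(S-u_\alpha\xi_\alpha),\quad
h=\sum_{\alpha\in\cA_0}\sqrt{C_\alpha}\,\xi_\alpha\chi_\alpha .
\]
Since $u_\alpha\le1$, the functions $\chi$, $\chi_\alpha$ and $h$ vanish off $B$, and $|\chi-\chi_\alpha|\le u_\alpha\one_B$. Since $\chi_\alpha$ does not depend on $\xi_\alpha$, we have $\E h=0$. Also $\bP(B)\ge15/16$.

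For $|\theta|\le\theta_0=(2\sum_{\cA_0}\sqrt{C_\alpha})^{-1}$ we have $|\theta h|\le1/2$. Let $\bP_\theta$ have density $(\one_B+\theta h)/\bP(B)$ with respect to $\bP$. This law is supported on $B$, and its score is $\psi_\theta=h/(1+\theta h)$.

\begin{lem}\label{lem:tree}
Let a decision tree reveal distinct coordinates of $\xi$ one at a time, paying $C_\alpha$ for $\xi_\alpha$. Let $\cH$ be its final information and $\mathsf C$ its total cost. For $|\theta|\le\theta_0$,
\[
\E_\theta\big[(\E_\theta[\psi_\theta\mid\cH])^2\big]\le88\,\E_\theta\mathsf C .
\]
\end{lem}

\begin{proof}
We use the convention $0/0=0$, and write $\sum'$ for a sum over the revealed coordinates. Put
\[
h'={\sum}'\sqrt{C_\alpha}\,\xi_\alpha\chi_\alpha,\qquad V={\sum}'\sqrt{C_\alpha}\,\xi_\alpha .
\]
Under $\bP$, the unrevealed signs remain independent and uniform given $\cH$. Hence $\E[h\mid\cH]=\E[h'\mid\cH]$. Since $h'$ vanishes off $B$, the conditional Cauchy--Schwarz inequality gives $\E[h'\mid\cH]^2\le\bP(B\mid\cH)\,\E[h'^2\mid\cH]$. Therefore
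\begin{equation}\label{eq:a1}
\E_\theta\big[(\E_\theta[\psi_\theta\mid\cH])^2\big]
=\frac1{\bP(B)}\E\left[\frac{\E[h\mid\cH]^2}{\E[\one_B+\theta h\mid\cH]}\right]\le\frac{2\,\E h'^2}{\bP(B)} .
\end{equation}
Moreover, since $\sum u_\alpha^2\le1$,
\begin{equation}\label{eq:a2}
|h'-\chi V|\le\one_B{\sum}'u_\alpha\sqrt{C_\alpha}\le\one_B\sqrt{\mathsf C}.
\end{equation}
We claim that
\begin{equation}\label{eq:a3}
\E[\chi^2V^2]\le10\,\E[\one_B\mathsf C].
\end{equation}

Let $\alpha_n$ be the $n$th requested index, and let $\cH_n$ be the information after $n$ requests. Define the $\cH_{n-1}$-measurable variables
\[
a_n=\sqrt{C_{\alpha_n}},\qquad \delta_n=\frac{\E[\chi^2\xi_{\alpha_n}\mid\cH_{n-1}]}{\E[\chi^2\mid\cH_{n-1}]},
\]
with all terms set to zero after the tree stops. Under the finite measure $\chi^2\bP$, the variables $a_n(\xi_{\alpha_n}-\delta_n)$ are martingale differences with conditional variance at most $a_n^2$. Thus
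\[
\E\Big[\chi^2\Big(\sum_na_n(\xi_{\alpha_n}-\delta_n)\Big)^2\Big]\le\E[\chi^2\mathsf C]\le\E[\one_B\mathsf C].
\]
To bound the drift, let $\chi_\pm$ be the values of $\chi$ when $\xi_{\alpha_n}$ is set to $\pm1$. Then $|\chi_+^2-\chi_-^2|\le2u_{\alpha_n}(\chi_++\chi_-)$. Averaging over the unrevealed signs gives
\[
|\E[\chi^2\xi_{\alpha_n}\mid\cH_{n-1}]|\le2u_{\alpha_n}\E[\chi\mid\cH_{n-1}]
\le2u_{\alpha_n}\sqrt{\E[\chi^2\mid\cH_{n-1}]\,\bP(B\mid\cH_{n-1})}.
\]
By the Cauchy--Schwarz inequality and $\sum_nu_{\alpha_n}^2\le1$,
\[
\E\Big[\chi^2\Big(\sum_na_n\delta_n\Big)^2\Big]
\le4\sum_n\E\left[\chi^2a_n^2\frac{\bP(B\mid\cH_{n-1})}{\E[\chi^2\mid\cH_{n-1}]}\right]\le4\,\E[\one_B\mathsf C].
\]
The martingale and drift bounds together prove \eqref{eq:a3}.

By \eqref{eq:a2} and \eqref{eq:a3}, $\E h'^2\le22\,\E[\one_B\mathsf C]$. Finally $\E[\one_B\mathsf C]/\bP(B)\le2\E_\theta\mathsf C$, and \eqref{eq:a1} gives the result.
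\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:low}]
Take $\eps$ so small that $\theta_1=480\eps/w\le\theta_0$. Consider an algorithm with finite expected cost, whose output $\widehat a$ has MSE at most $\eps^2$ on $\mathcal P(b)$.

\emph{A random instance.} Divide $[0,1/2)$ into $M\ge\eps^{-2}$ equal cells. Draw $\xi^1,\dots,\xi^M$ independently from $\bP_\theta$. On cell $k$ put $\Delta\Phi_\alpha=u_\alpha\xi_\alpha^k/12$ for $\alpha\in\cA_0$. Set all other increments to zero, and set all increments to zero on $[1/2,1]$. Every such instance belongs to $\mathcal P(b)$, and
\[
\pi(\varphi)=\frac R{1+R},\qquad R=\frac1M\sum_{k=1}^Me^{S(\xi^k)/12}\in[e^{-1/3},e^{1/3}].
\]
From now on $\E_\theta$ averages over all cells and over the algorithm's random seed.

\emph{Separation of the means.} By symmetry and Chebyshev's inequality,
\[
\E[\xi_\alpha\chi_\alpha e^{S/12}]=\sinh(u_\alpha/12)\,\E\big[\chi_\alpha\cosh((S-u_\alpha\xi_\alpha)/12)\big]\ge\frac{u_\alpha}{12}\cdot\frac34 .
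\]
So $\E_\theta R$ is affine in $\theta$, with slope at least $w/16$. The derivative of $v/(1+v)$ lies in $[1/6,1]$ on $[e^{-1/3},e^{1/3}]$. Hence $q(\theta)=\E_\theta R/(1+\E_\theta R)$ satisfies $q(\theta_1)-q(0)\ge5\eps$.

Since ${\rm Var}_\theta R\le1/M\le\eps^2$, we also have $\E_\theta(\widehat a-q(\theta))^2\le4\eps^2$. It follows that $\E_{\theta_1}\widehat a-\E_0\widehat a\ge\eps$. The map $\theta\mapsto\E_\theta\widehat a$ is a polynomial, so for some $\theta\in(0,\theta_1)$,
\begin{equation}\label{eq:a4}
\frac d{d\theta}\E_\theta\widehat a\ge\frac w{480},\qquad {\rm Var}_\theta\,\widehat a\le4\eps^2 .
\end{equation}

\emph{Information and cost.} We may omit repeated requests, and requests whose answer is known to be zero. Given its seed, the algorithm is then a finite decision tree for the signs. Let $\cF$ be generated by the seed and the final transcript, and put
\[
I(\theta)=\E_\theta\Big[\Big(\sum_{k=1}^M\E_\theta[\psi_\theta(\xi^k)\mid\cF]\Big)^2\Big].
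\]
A partial transcript only specifies the values of some signs, so the cells stay conditionally independent. The conditional mean of $\psi_\theta(\xi^k)$ is thus a centred martingale that moves only when cell $k$ is examined. Two such martingales never move at the same step, so they are orthogonal.

Now fix the seed and all cells other than $k$. The algorithm becomes a decision tree for $\xi^k$. We extend this tree beyond $B$ by stopping as soon as the revealed signs have no completion in $B$. Applying Lemma \ref{lem:tree} to each cell and summing gives $I(\theta)\le88\,\E_\theta{\rm COST}$.

Finally, $\frac d{d\theta}\E_\theta\widehat a$ is the covariance of $\widehat a$ with $\sum_k\E_\theta[\psi_\theta(\xi^k)\mid\cF]$. So \eqref{eq:a4} gives $w/480\le2\eps\sqrt{I(\theta)}$, and
\[
\E_\theta{\rm COST}\ge\frac{w^2}{88\cdot960^2\,\eps^2}.
\]
The worst-case expected cost is at least this average. Let $\eps\to0$, and then take the supremum over $u$.
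\end{proof}

\section{LGC and LGP results}\label{app:lg}

Randomized telescoping and Taylor expansions are known tools for estimating a smooth function of a mean; see \cite{bg,ccs}. Here simulating the field at $M$ sites costs $\cO(M^3)$, so we need increments of high order.

\begin{proof}[Proof of Proposition \ref{prop:lg}]
For $\zeta\in\{1,\varphi\}$ write $L\zeta=\Xi f(\Lambda)$. Here $\Xi$ depends on finitely many field values and has all moments, and $f$ is $F$ or $F\varphi_2$. For a suitable $q$, the function $f$ and its first four derivatives are bounded by $C(a^q+a^{-q})$.

Let ${\rm e}_1,{\rm e}_2,{\rm e}_3$ be the elementary symmetric polynomials in $y_1-a$, $y_2-a$ and $y_3-a$. Put
\[
\Theta(a;y)=f(a)+\tfrac13f'(a){\rm e}_1+\tfrac16f''(a){\rm e}_2+\tfrac16f'''(a){\rm e}_3 .
\]
Since $\partial_a{\rm e}_1=-3$, $\partial_a{\rm e}_2=-2{\rm e}_1$ and $\partial_a{\rm e}_3=-{\rm e}_2$,
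\begin{equation}\label{eq:theta}
\partial_a\Theta(a;y)=\tfrac16f^{(4)}(a)(y_1-a)(y_2-a)(y_3-a).
\end{equation}

For each $\ell\ge0$ take four independent batches of $2^\ell$ sites drawn from $dz$. Let $\Lambda_\ell$ and $y_\ell=(y_{\ell,1},y_{\ell,2},y_{\ell,3})$ be the averages of $e^x$ over these batches. Define
\[
\eta_0=\Xi\,\Theta(\Lambda_0;y_0),\qquad \eta_\ell=\Xi\,[\Theta(\Lambda_\ell;y_\ell)-\Theta(\Lambda_{\ell-1};y_\ell)]\quad(\ell\ge1).
\]
All expectations below are under the prior. For $p\ge1$, Jensen's inequality bounds the moments of order $\pm p$ of $\Lambda$, and of each average, by $\sup_z\E e^{\pm px(z)}<\infty$. In particular $0<Z<\infty$. By the Marcinkiewicz--Zygmund inequality, applied conditionally on the field, each average at level $\ell$ is within $C_p2^{-\ell/2}$ of $\Lambda$ in $L^p$. Integrating \eqref{eq:theta} from $\Lambda_{\ell-1}$ to $\Lambda_\ell$ and using H\"older's inequality gives
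\[
\|\eta_\ell\|_2\le C2^{-2\ell}.
\]
The function $\Theta$ is affine in each $y_i$, so the means telescope:
\[
\sum_{k=0}^\ell\E\eta_k=\E[\Xi\,\Theta(\Lambda_\ell;\Lambda,\Lambda,\Lambda)].
\]
By \eqref{eq:theta} and the same moment bounds, the right side tends to $\E[\Xi f(\Lambda)]=\pi_0(L\zeta)$.

Now take $D=1$. Let the particle state be the vector of field values at a fixed finite set of sites that contains all $z_j$ and $z_k'$. Let $\omega$ consist of the batches of sites and of the residual field after Gaussian conditioning on this vector. Let every $\Phi_\ell$ equal one bounded function $\Phi$ of the state, for example a truncated coarse log-likelihood. Put $\Delta g_\ell^\zeta=e^{-\Phi}\eta_\ell$. After rescaling $\varphi$, conditions (M) and (A) hold with $Z_g=Z/\pi_0(e^\Phi)$ and $b_\ell=C2^{-2\ell}$.

If the highest level requested for a particle is $\ell$, one Cholesky factorization on $\cO(2^\ell)$ sites supplies all the field values it needs. We may therefore take $C_\ell=C2^{3\ell}$. Then
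\[
\sum_\ell b_\ell\sqrt{C_\ell}\le C\sum_\ell2^{-\ell/2}<\infty ,
\]
and Remark \ref{rem:temp} and Theorem \ref{thm:main} complete the proof.
\end{proof}

\end{document}
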